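# The Limits of Closed-Form Existence Conditions for Optimization of 4th-Order Polynomial and Log-Sum-Exp Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gao use a canonical dual to minimize a quadratic in $n$ variables plus $r$ squared quadratics plus a log-sum-exp of $p$ quadratics. Their method succeeds when the dual has a critical point in its positive definite region. They gave explicit conditions for this in two cases with $p+r=1$ and left the general problem open. We determine for which $(p,r)$ such conditions exist in all dimensions. A condition may use arbitrary semialgebraic operations and finitely many piecewise analytic special functions. If $p\le1$, the logarithm suffices. For fixed $p\ge2$ and $r$, every condition must contain a special function of at least $n^2/12-O(n)$ variables, which is the order of the whole input. If also $p+r\ge3$, this bound holds for conditions that need only be correct almost everywhere. In the remaining case $(p,r)=(2,0)$, the logarithm suffices almost everywhere.

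## 1 Introduction

We consider the problem studied by Chen and Gao [3]:

$$
(\mathcal P):\quad \min_{x\in\mathbb R^n}\ \Pi(x)=\tfrac12x^TAx-f^Tx+\frac1\beta\log\Big[1+\sum_{i=1}^p e^{\beta(\frac12x^TQ_ix+d_i)}\Big]+\sum_{i=1}^r\frac{\alpha_i}2\big(\tfrac12x^TB_ix+c_i\big)^2 .
$$

The matrices are symmetric, $\alpha_i,\beta>0$, and we put $m=p+r$.

Call an instance *easy* if its canonical dual function has a critical point in the positive definite region, and *hard* otherwise. Such a critical point yields the unique global minimizer [3,13]. For a quartic problem with $(p,r)=(0,1)$ and a smoothed minimax problem with $(p,r)=(1,0)$, Chen and Gao characterize the easy instances by *existence conditions*. These are inequalities involving an eigendecomposition and at most one logarithm. They end by proposing the construction of existence conditions for the general problem. A related criterion of Ai and Zhang [1] characterizes strong duality for two quadratic constraints.

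We show how far these conditions can be extended. A *test* may apply any semialgebraic operation to the data, such as computing eigenvectors or solving a semidefinite program exactly. It may also evaluate finitely many special functions. Its *arity* is the largest number of variables in one of them. For fixed $p,r$ and $n\to\infty$, the least arity of a test for easiness is as follows.

| | correct on all instances | correct almost everywhere |
|---|---|---|
| $p\le1$ | at most 1 (logarithm) | at most 1 (logarithm) |
| $p=2,\ r=0$ | $\Theta(n^2)$ | at most 1 (logarithm) |
| $p\ge2,\ m\ge3$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

The upper bound $O(n^2)$ comes from declaring the answer itself to be a special function of all the data. Thus for $p\ge2$ no exact existence condition improves on this tautology by more than a constant factor.

The model of formulas goes back to Ostrowski [8], who exhibited a function that is not a superposition of algebraic functions and univariate analytic functions. Unsolvability of transcendental equations in finite terms is classical [10], but it does not rule out a test. For example, the root $y$ of $y+e^y=a$ is not elementary, yet $y<b$ is decided by $a<b+e^b$. We must exclude every implicit equation for the boundary of the easy set.

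The closest results of that kind are Singer's theorems on elementary relations [12] and the failure of quantifier elimination in the real exponential field [5]. Elimination is restored by adding the logarithm and restricted analytic functions of all arities [6]. Randriambololona [9] showed by diagonalization that those arities form a strict hierarchy. Our result gives the order of the arity needed for one specific set, with no restriction on which analytic functions are used.

Section 2 sets up the dual problem and defines tests. Section 3 proves the lower bound, with one lemma deferred to the Appendix. Section 4 gives the conditions in the two positive cases. Examples and conclusions follow in Sections 5 and 6.

## 2 Canonical dual problem and existence tests

Write $C_1,\dots,C_m$ for $Q_1,\dots,Q_p,B_1,\dots,B_r$. For $\zeta=(\tau,\sigma)\in\mathbb R^p\times\mathbb R^r$ and a symmetric matrix $Y$, put

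$$
G(\zeta)=A+\sum_i\zeta_iC_i,\qquad \xi(x,Y)=\big(\tfrac12\langle C_i,xx^T+Y\rangle\big)_{i=1}^m,\qquad \xi(x)=\xi(x,0).
$$

Then $\Pi(x)=\frac12x^TAx-f^Tx+V(\xi(x))$, where

$$
V(\xi)=\frac1\beta\log\Big[1+\sum_{i=1}^pe^{\beta(\xi_i+d_i)}\Big]+\sum_{i=1}^r\frac{\alpha_i}2(\xi_{p+i}+c_i)^2
$$

has a positive definite Hessian. Let $\tau_0=1-\sum_{i=1}^p\tau_i$ and $\Delta=\{\tau:\tau_0,\dots,\tau_p>0\}$. The relation $\zeta=\nabla V(\xi)$ means that $\tau\in\Delta$ and

$$
\sigma_i=\alpha_i(\xi_{p+i}+c_i)\quad(1\le i\le r),\tag{1}
$$

$$
\log(\tau_i/\tau_0)=\beta(\xi_i+d_i)\quad(1\le i\le p).\tag{2}
$$

With $V^*$ the conjugate of $V$, the total complementary function and the dual function are

$$
\Xi(x,\zeta)=\tfrac12x^TG(\zeta)x-f^Tx-V^*(\zeta),\qquad \Pi^d(\zeta)=-\tfrac12f^TG(\zeta)^{-1}f-V^*(\zeta).
$$

An instance is easy when $\Pi^d$ has a critical point in $\mathcal S^+=\{\zeta\in\Delta\times\mathbb R^r:G(\zeta)\succ0\}$. In [3] this region is intersected with the range of $x\mapsto\nabla V(\xi(x))$, which contains every critical point. The *duality gap* is $\inf\Pi-\sup_{\mathcal S^+}\Pi^d$. It is zero for easy instances [3,13].

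We identify an instance with its data vector $\theta\in\mathbb R^N$, where $N=(m+1)n(n+1)/2+n+m+r+1$. Since $\nabla^2\Pi^d\prec0$ on $\mathcal S^+$, the implicit function theorem shows that the easy instances form an open set.

Call $(\zeta,x,Y)$ *admissible* if

$$
G(\zeta)\succeq0,\qquad G(\zeta)x=f,\qquad Y\succeq0,\qquad G(\zeta)Y=0 .
$$

Call it a *certificate* if also $\zeta=\nabla V(\xi(x,Y))$. These are the optimality conditions of the standard semidefinite relaxation. An instance is easy exactly when it has a certificate with $G(\zeta)\succ0$.

**Lemma 1.** *Any two admissible triples satisfy*

$$
(\zeta-\zeta')\cdot\big(\xi(x,Y)-\xi(x',Y')\big)\le0.\tag{3}
$$

*All certificates of an instance have the same $\zeta$. If $\mathcal S^+\neq\emptyset$, a certificate exists.*

**Proof.** Write $G=G(\zeta)$ and $G'=G(\zeta')$. Twice the left side of (3) equals

$$
-(x-x')^T(G+G')(x-x')-\langle G',Y\rangle-\langle G,Y'\rangle\le0 .
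$$

Uniqueness of $\zeta$ follows because $\nabla V$ is strictly monotone. For existence, Fenchel's inequality gives

$$
R(x,Y):=\tfrac12\langle A,xx^T+Y\rangle-f^Tx+V(\xi(x,Y))\ \ge\ \Xi(x,\zeta)+\tfrac12\langle G(\zeta),Y\rangle,\tag{4}
$$

with equality exactly when $\zeta=\nabla V(\xi(x,Y))$. Taking $\zeta\in\mathcal S^+$ shows that $R$ is coercive on $\{Y\succeq0\}$. The first-order conditions at a minimizer give a certificate. ∎

**Definition.** A function $F:\mathbb R^k\to\mathbb R$ is *special* if every nonempty analytic submanifold of $\mathbb R^k$ has a nonempty relatively open subset on which $F$ is analytic. A *test of arity $k$* computes finitely many numbers

$$
y_j=F_j\big(g_j(\theta,y_1,\dots,y_{j-1})\big),\qquad j=1,\dots,L,
$$

and accepts if $(\theta,y_1,\dots,y_L)$ lies in a given semialgebraic set. Each $g_j$ is a semialgebraic map, and each $F_j$ is a special function of at most $k$ variables.

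There is no bound on $L$, real constants are allowed, and the test may depend on $n,p,r$. Any function that is analytic on an open set and zero elsewhere is special. This covers $\exp$, $\log$, Lambert's function and hypergeometric functions. It also covers the indicator of the easy set, so a correct test of arity $N$ always exists.

## 3 Lower bound for existence conditions

The relevant part of the boundary of the easy set is the projection of a manifold cut out by the transcendental equations (2). We first give a criterion under which tests cannot detect such a projection.

A *Nash* function is an analytic semialgebraic function. We use standard facts about these from [2]. The *corank* of a map is the dimension of its target minus its rank. Restriction to a submanifold of codimension $j$ raises the corank by at most $j$.

Let $X=T\times S$ be an open box with coordinates $(\theta,s)$. Let $a:X\to(0,\infty)^p$ and $u:X\to\mathbb R^p$ be Nash maps, and put

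$$
\Phi=\log a-u,\qquad H=\Phi^{-1}(0).
$$

An *arc* is a polynomial $\gamma(t)=\gamma_0+\dots+\gamma_Jt^J$ with $\gamma_0\in S$. For $\nu\in\mathbb R^p\setminus\{0\}$, define $\mathcal J_\nu(\theta,\gamma)\in\mathbb R^{p(J+1)}\times\mathbb R^J$ as follows. Its first part lists the Taylor coefficients of orders $0,\dots,J$ of $\Phi(\theta,\gamma(t))$. Its second part lists those of orders $1,\dots,J$ of $\nu\cdot u(\theta,\gamma(t))$. We assume:

- **(A1)** The map $(a,u):X\to\mathbb R^{2p}$ is a submersion.
- **(A2)** At some $(\theta^0,\gamma^0)$ with $(\theta^0,\gamma^0_0)\in H$, every $\mathcal J_\nu$ has corank at most $\delta$, where $J\ge k+\delta+p$.

The unit sphere of vectors $\nu$ is compact. After reducing $X$, we may therefore assume that the corank bound holds on $X\times\mathcal W$, where $\mathcal W$ is a box around $(\gamma_1^0,\dots,\gamma_J^0)$.

Let $\Omega\subset T$ be an analytic submanifold. An analytic function on an open part of $\Omega\times S$ is *fibrewise algebraic* if it and all its partial derivatives are locally Nash in $s$ for each fixed $\theta$.

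**Lemma 2.** *Assume (A2), and let $\Omega$ have codimension at most $k$.*

1. *The restriction of $\Phi$ to $\Omega\times S$ has rank $p$ on a dense open set.*
2. *Let $Z$ be analytic on a connected open subset of $\mathbb R^p$. If $Z\circ\Phi$ is fibrewise algebraic on a nonempty open part of $\Omega\times S$, then $Z$ is constant.*

The proof is in the Appendix.

**Lemma 3.** *Assume (A1) and (A2). For every test of arity $k$, there are points $(\theta^*,s^*)\in H$ arbitrarily close to $(\theta^0,\gamma_0^0)$ such that the answer of the test is constant near $\theta^*$.*

**Proof.** To *shrink* means to replace $X$ by a smaller box around a point of $H$. We start with an arbitrarily small box around $(\theta^0,\gamma^0_0)$.

Let $\mathcal A$ be a ring of analytic functions of $\theta$ that contains the polynomials and is closed under differentiation. Let $\mathcal R$ be generated by $\mathcal A$ and the Nash functions on $X$. Then $\mathcal R$ is closed under differentiation and contains the entries of $d\Phi$. Call $\mathcal A$ *free* if no nonzero element of $\mathcal R$ vanishes on a nonempty open subset of $H$. In that case any nonzero element of $\mathcal R$ can be made nowhere zero by shrinking.

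A nonzero analytic function that is algebraic over $\mathcal R$ satisfies an equation with nonzero constant term. That term vanishes wherever the function does. Hence freeness survives shrinking. It also survives adjoining analytic functions of $\theta$ that are algebraic over $\mathcal A$, together with their derivatives, which are again algebraic.

*Step 1: the polynomial ring is free.* By (A1), we can complete $(a,u)$ locally to Nash coordinates $(a,u,z)$. If a nonzero Nash function vanished on an open part of $H$, so would a nonzero polynomial $P(a,u,z)$. But $P(e^u,u,z)$ cannot vanish on an open set.

*Step 2: semialgebraic operations.* Suppose that $\mathcal A$ is free, $y$ is a vector of its elements, and $g$ is semialgebraic. Partition the domain of $g$ into finitely many semialgebraic analytic submanifolds on which $g$ is analytic. Each polynomial defining this partition, evaluated at $y$, is identically zero or can be made nowhere zero. After shrinking, $y$ therefore stays in one piece, and $g(y)$ is analytic.

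The graph of $g$ over the Zariski closure of $y(T)$ has the same dimension as that closure. Hence $g(y)$ is algebraic over $\mathbb R(y)$, and its components lie in a larger free ring.

*Step 3: special functions.* Suppose that $\mathcal A$ is free, $\tilde y$ is a vector of at most $k$ of its elements, and $F$ is special. Shrink so that $\tilde y$ has constant rank. Then, after shrinking again, $\tilde y$ is an analytic function of a subvector $y$ with independent differentials. If $y$ is empty, $F(\tilde y)$ is constant and there is nothing to prove.

By Lemma 2(1), applied to a fibre of $y$, the map $(y,\Phi)$ is a submersion somewhere. Its Jacobian minors lie in $\mathcal R$, so we can make one maximal minor nowhere zero. Now $y|_H$ is a submersion, and $y(H)$ is open. By the definition of a special function, a further shrinking makes $F(\tilde y)$ an analytic function of $y$.

Adjoin all analytic functions of $y$ to $\mathcal A$. The new ring is closed under differentiation. To see that it is free, we adapt the usual proof of linear disjointness of constants [7]. Suppose that, on some smaller box meeting $H$, a nonzero function

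$$
w=\sum_{j=1}^l w_j\,\psi_j(y)
$$

vanishes on $H$. Here the $\psi_j$ are analytic, and the $w_j$ are quotients of elements of $\mathcal R$ with nowhere zero denominators. Choose $l$ minimal over all such boxes and functions. After shrinking and dividing, $w_1=1$.

By Cramer's rule, $\ker d(y,\Phi)$ is spanned by vector fields $D$ with coefficients in $\mathcal R$. These fields are tangent to $H$. So $Dw=\sum_{j\ge2}(Dw_j)\psi_j(y)$ vanishes on $H$, and is identically zero by minimality. If some $Dw_j$ were nonzero, this identity would eliminate $\psi_j$ from $w$ after shrinking, again contradicting minimality.

Thus $Dw_j=0$ for all $D$ and $j$, and each $w_j$ is locally a function of $(y,\Phi)$. For each fibre $\Omega$ of $y$, the function $w_j$ is fibrewise algebraic on $\Omega\times S$. By Lemma 2(2), it depends on $y$ alone. The same is then true of $w$. Since $y(H)$ is open, $w=0$, a contradiction.

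By induction, all numbers computed by the test lie in a free ring. After a final shrinking, every polynomial in its acceptance condition has constant sign. ∎

We can now prove the main result.

**Theorem 4 (Lower Bound).** *Let $p\ge2$, $r\ge0$, and $b=\lfloor(n-2m-3)/6\rfloor\ge2$.*

1. *Every test that accepts exactly the easy instances has arity greater than $3b^2-2p$.*
2. *If $m\ge3$, the same bound holds for tests that are correct outside a set of measure zero. It then also holds for tests that decide, outside a set of measure zero, whether the duality gap vanishes.*

*Both statements remain true if correctness is required only when $x\mapsto\xi(x)$ maps onto $\mathbb R^m$. In particular, they hold under the convex-range assumption of [3].*

**Proof.** Fix a test of arity $k\le3b^2-2p$.

*Step 1: a curve of dual points.* Put $\kappa(t)=\sum_{j=1}^b1/(t+j)$. For small $\varepsilon>0$, consider the curve

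$$
\tau_i(t)=\varepsilon(i-t)\ \ (1\le i<p),\qquad \tau_p(t)=\varepsilon\kappa(t),\qquad\sigma=0,\qquad 0<t<1,
$$

in $\Delta\times\mathbb R^r$. As a rational function, $\tau_i$ vanishes at $t=i$ for $i<p$, and $\tau_p$ has a zero in $(-2,-1)$. At each of these $p$ points the other functions among $\tau_0,\dots,\tau_p$ are finite and nonzero, provided $\varepsilon$ is small. Comparing residues shows that the $p$ functions $(\log(\tau_i/\tau_0))'$ are linearly independent.

On $\tau$-space, define the affine functions $t=1-\tau_1/\varepsilon$ and $w=\tau_p/\varepsilon$, and put

$$
\ell_1=(w-\kappa(t))\prod_{j=1}^b(t+j),\qquad \ell_i=\tau_i-\tau_1-(i-1)\varepsilon\quad(2\le i<p).
$$

Then $(t,\ell_1,\dots,\ell_{p-1})$ are coordinates on $\tau$-space near the curve, and all $\ell_i$ vanish on the curve.

*Step 2: the base instance.* Set $\ell=\sigma_1$ if $r\ge1$, set $\ell=\ell_2$ if $r=0$ and $p\ge3$, and set $\ell=0$ if $m=2$. Let $e$ denote an all-ones vector. Define $A,C_1,\dots,C_m$ through the affine matrix function $G=G_1\oplus G_2\oplus G_3\oplus I$, where

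$$
G_1=\begin{pmatrix}w&e^T&\ell\\ e&\operatorname{diag}(t+1,\dots,t+b)&0\\ \ell&0&1\end{pmatrix},
$$

$$
G_2=\operatorname{diag}(t+1,\dots,t+2b,\ w+1,\dots,w+3b+1),\qquad G_3=\bigoplus_{i=1}^m\operatorname{diag}(1+\zeta_i,1-\zeta_i).
$$

These three blocks have total size $6b+2m+3\le n$. Take $f=(f_1,e,0,0)$, with $f_1=(0,\dots,0,1)$ if $m\ge3$ and $f_1=0$ if $m=2$. Let $\alpha_i=\beta=1$ and $c=0$. The vector $d$ is chosen below. Along the curve, $G$ is positive semidefinite, and its kernel is spanned by the vector $(1,-\frac1{t+1},\dots,-\frac1{t+b},0)$ in the first block.

For all nearby instances, $\xi$ is onto. Indeed, given $y\in\mathbb R^m$, let $x(y)$ be supported in the third block, with entries $\sqrt{2\max(\pm y_i,0)}$. Then $\xi(x(y))=y$ for the base matrices, and $|\xi(x(y))-y|\le|y|/2$ for nearby ones. Brouwer's theorem, applied to $y\mapsto y_0+y-\xi(x(y))$ on the ball of radius $2|y_0|$, shows that every $y_0$ is attained.

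Next define

$$
\mathcal U=\{P(t,w)/\det G_2:\ \deg_tP<b,\ \deg_wP<3b\},
$$

a space of dimension $3b^2$. The polynomial $\ell_1$ is irreducible and has degree $b$ in $t$. Hence no nonzero element of $\mathcal U$ vanishes on the curve. Choose $t_0\in(0,1)$ at which two Wronskians are nonzero: that of a basis of $\mathcal U$ restricted to the curve, and that of the functions $(\log(\tau_i/\tau_0))'$.

Along the curve put $x(t)=(f_1,G_2^{-1}e,0,0)$. Choose $d$ so that (2) holds at $(\zeta(t_0),x(t_0))$. This defines the base instance $\theta^0$.

*Step 3: the manifold $X$.* For $m\ge3$, let all the data vary and consider the algebraic system

$$
\det G(\zeta)=0,\qquad G(\zeta)x=f,\qquad \sigma_i=\alpha_i(\xi_{p+i}(x)+c_i)\quad(1\le i\le r).\tag{5}
$$

At $\theta^0$, eliminate all coordinates of $x$ except the first, $z$. The system becomes

$$
w-\kappa(t)-\ell^2=0,\qquad (w-\kappa(t)-\ell^2)z+\ell=0,
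$$

together with $\sigma_1=z(1-\ell z)$ and $\sigma_2=\dots=\sigma_r=0$ when $r\ge1$. Our curve solves it with $z=0$. There the differentials are $d(w-\kappa)$, $d\ell$ and, when $r\ge1$, also $d\sigma_1-dz,d\sigma_2,\dots,d\sigma_r$. These are independent. So the solutions of (5) near $(\theta^0,\zeta(t_0),x(t_0))$ form a Nash manifold $X$ with coordinates $(\theta,s)$, where $s\in\mathbb R^{p-1}$.

For $m=2$, restrict the test to the linear family of instances in which the first block is decoupled from the other coordinates and $f_1=0$. Use the equations $\det G_1=0$, the vanishing of the first block of $x$, and the remaining rows of $Gx=f$. Since $d(w-\kappa)\ne0$, we again obtain coordinates $(\theta,s)$, with $\theta$ ranging over this family.

On $X$ put $a_i=\tau_i/\tau_0$ and $u_i=\beta(\xi_i(x)+d_i)$, so that $H$ is defined by (2). We can move $\tau$ freely while adjusting $A$ to keep $G(\zeta)$ fixed. We can move $u$ freely through $d$. This proves (A1).

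*Step 4: verification of (A2).* Take $J=3b^2-2$. Let $\gamma^0$ be the Taylor polynomial of degree $J$ of the $s$-coordinate of our curve, in the variable $t-t_0$. We use two kinds of variation.

First, replace $G_2$ by $G_2+\lambda M(\tau)$, with $M$ symmetric and affine. Keep $\zeta(t)$ fixed and solve again for the second block of $x$. The equations defining $X$ still hold, because this block does not involve $\sigma$. The block contributes $\nabla_\zeta\big(-\frac12e^T(G_2+\lambda M)^{-1}e\big)$ to $\xi$. Thus the derivatives at $\lambda=0$ are

$$
\dot a=0,\qquad \dot u=\nabla_\tau h,\qquad h=\tfrac12e^TG_2^{-1}MG_2^{-1}e .
$$

The products $1/((t+i)(w+j))$, for $i\le2b$ and $j\le3b+1$, span all $P/\det G_2$ with $\deg_tP<2b$ and $\deg_wP\le3b$. This span contains $\mathcal U$ and $\ell_1\mathcal U$. Since $\ell_2,\dots,\ell_{p-1}$ are affine, $h$ can be any function

$$
h=U_0+\sum_{i=1}^{p-1}\ell_iU_i,\qquad U_i\in\mathcal U .
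$$

In the coordinates $(t,\ell_1,\dots,\ell_{p-1})$, its gradient along the curve has components $\partial_tU_0$ and $\partial_{\ell_i}U_0+U_i$. By the choice of $t_0$, each $U_i$ has an arbitrary Taylor polynomial of degree $J+1$ along the curve. Hence $\dot u$ has an arbitrary Taylor polynomial of degree $J$.

Second, reparametrize the curve by $t\mapsto t+\lambda\chi(t)$, for a polynomial $\chi$. Combining the two variations, we can prescribe $\dot\Phi$ to order $J$ and obtain

$$
\nu\cdot\dot u=\chi\,(\nu\cdot\log a)'-\nu\cdot\dot\Phi
$$

with $\chi$ arbitrary. For $\nu\ne0$, the factor $(\nu\cdot\log a)'$ vanishes at $t_0$ to order at most $p-1$. So only the coefficients of orders $1,\dots,p-2$ in the second part of $\mathcal J_\nu$ can escape our control. The corank is at most $\delta=p-2$, and $J\ge k+\delta+p$ by the assumption on $k$.

*Step 5: proof of part 1.* Lemma 3 gives a point $(\theta^*,\zeta^*,x^*)$ of $H$, as close to the base point as we wish, such that the test is constant near $\theta^*$. The matrix $G(\zeta^*)$ is singular, and its other $n-1$ eigenvalues are positive by continuity. Thus $(\zeta^*,x^*,0)$ is a certificate, and $\theta^*$ is hard by Lemma 1.

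Replace $(A,f)$ by $(A+\lambda I,f+\lambda x^*)$ with $\lambda>0$. The same triple is now a certificate with $G\succ0$. Easy instances therefore accumulate at $\theta^*$, and the test is incorrect.

*Step 6: proof of part 2.* Let $m\ge3$. The easy set is open and its instances have zero gap. It suffices to show that every neighbourhood of $\theta^*$ also contains a nonempty open set of hard instances with positive gap.

Let $\theta'$ denote the data other than $(d,c)$. By Step 3, the triples $(\theta',\zeta,x)$ near the base point with $\det G=0$ and $Gx=f$ form a manifold of dimension $N-1$. Let $v$ be a unit vector spanning $\ker G$. For $\lambda\ge0$, equations (1) and (2) determine a unique $(d,c)$ for which $(\zeta,x,\lambda vv^T)$ is a certificate. This defines a continuous map $(\theta',\zeta,x,\lambda)\mapsto\theta\in\mathbb R^N$, which attains $\theta^*$ at a point with $\lambda=0$.

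The resulting instance has only one certificate. By Lemma 1, any certificate has the form $(\zeta,x+\mu v,\lambda'vv^T)$, where

$$
\mu\,x^TC_iv+\tfrac12(\mu^2+\lambda'-\lambda)\,v^TC_iv=0\qquad(1\le i\le m).
$$

At the base point, the vectors $(x^TC_iv)_i$ and $(v^TC_iv)_i$ are nonzero multiples of $\nabla\ell$ and $\nabla(w-\kappa)$. They are independent there, and hence nearby. So $\mu=0$ and $\lambda'=\lambda$.

In particular the map is injective. By invariance of domain, its image for $\lambda>0$ is open. This image consists of hard instances and accumulates at $\theta^*$.

Finally, consider such an instance near $\theta^0$. We have $\mathcal S^+\ne\emptyset$, since a small increase of $w$ makes the base matrix positive definite. So $\Pi$ has a global minimizer $x'$, and (4) gives

$$
\Pi(x')\ge\Xi(x',\zeta)\ge\Xi(x,\zeta)=R(x,\lambda vv^T)\ge\sup_{\mathcal S^+}\Pi^d .
$$

Equality in the first two inequalities would make $(\zeta,x',0)$ a second certificate. Hence the gap is positive. ∎

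## 4 Two special problems

### 4.1 At most one exponential term

If $p=0$, easiness is a semialgebraic condition by the Tarski–Seidenberg theorem. Now let $p=1$, with $r$ arbitrary.

Let $\mathcal I$ be the set of $\tau\in(0,1)$ for which some $(\sigma,x)$ satisfies $G(\tau,\sigma)\succ0$, $Gx=f$ and (1). By (3), this pair is unique and the function $\chi(\tau)=\beta(\xi_1(x)+d_1)$ is nonincreasing. The $\sigma$-Hessian of $\Pi^d$ is negative definite, so $\mathcal I$ is open and $\chi$ is continuous. Both are semialgebraic, jointly with the data.

**Proposition 5 (Existence Conditions).** *An instance with $p=1$ is easy if and only if some component $(t_-,t_+)$ of $\mathcal I$ satisfies*

$$
\Big[t_-=0\ \text{ or }\ \lim_{\tau\downarrow t_-}\chi(\tau)>\log\frac{t_-}{1-t_-}\Big]
\quad\text{and}\quad
\Big[t_+=1\ \text{ or }\ \lim_{\tau\uparrow t_+}\chi(\tau)<\log\frac{t_+}{1-t_+}\Big].
$$

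*This is a test whose only special function is the logarithm.*

**Proof.** By (2), the instance is easy exactly when $\chi(\tau)-\log(\tau/(1-\tau))$ has a zero in $\mathcal I$. This function is continuous and strictly decreasing on each component, which gives the criterion. The number of components is bounded in terms of $n$ and $r$. Their endpoints and the one-sided limits, possibly infinite, depend semialgebraically on the data [2]. ∎

For $r=0$ and $Q_1=I$, this is the condition of [3, Section 4.2].

### 4.2 Two exponential terms and no quartic term

Let $(p,r)=(2,0)$, and put

$$
\Sigma=\{\tau\in\Delta:\ G(\tau)\succeq0,\ \det G(\tau)=0,\ f\in\operatorname{range}G(\tau)\}.
$$

**Proposition 6 (Generic Existence Conditions).** *An instance is easy if and only if $\mathcal S^+\ne\emptyset$ and no $\tau\in\Sigma$ extends to a certificate. Outside a semialgebraic set of measure zero, this is decided by a test whose only special function is the logarithm.*

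**Proof.** The first statement follows from Lemma 1.

The pairs $(G,f)$ with $\operatorname{rank}G=n-j$ and $f\in\operatorname{range}G$ have codimension $j(j+1)/2+j$, which is at least 2 for $j\ge1$. For fixed $\tau$ and $Q_i$, the map $(A,f)\mapsto(G,f)$ is a translation. Hence $\{(\theta,\tau):\tau\in\Sigma\}$ has dimension at most $N$. It follows that $\Sigma$ is finite for all $\theta$ outside a semialgebraic set of dimension less than $N$.

These finite sets have bounded size and can be listed by semialgebraic functions of $\theta$. For each listed $\tau$, compute the two logarithms in (2). The existence of $(x,Y)$ completing a certificate is then a semialgebraic condition. ∎

## 5 Examples

**Example 1.** Let $p=r=1$, $G=\operatorname{diag}(\sigma-\tau,\sigma+\tau)$, $f=(0,1)$ and $\alpha=\beta=1$. Equation (1) reads $\sigma=c+1/(2(\sigma+\tau)^2)$. It has a solution $\sigma>\tau$ exactly when $\tau<t_*$, where $t_*$ is the positive root of $8t^3-8ct^2=1$. By Proposition 5, the instance is easy if and only if

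$$
c\ge\frac78\qquad\text{or}\qquad d<\log\frac{t_*}{1-t_*}-\frac1{8t_*^2}.
$$

**Example 2.** Let $p=2$, $r=0$, $G=\operatorname{diag}(\tau_2-\tau_1-\frac12,\tau_1,\tau_2)$, $f=(0,1,1)$ and $\beta=1$. Here $\Sigma$ is a segment. The hard instances are exactly those with

$$
d_1=\log\frac{2t}{1-4t}-\frac1{2t^2}+y,\qquad d_2=\log\frac{2t+1}{1-4t}-\frac2{(2t+1)^2}-y
$$

for some $0<t<\frac14$ and $y\ge0$. An existence condition must eliminate $t$ from two transcendental equations. Theorem 4 measures the cost of this kind of elimination when the matrices also vary.

**Example 3.** Let $(p,r)=(2,1)$. For $n\ge21$, no formula built from semialgebraic operations and special functions of at most 8 variables recognizes the easy instances, even almost everywhere. For $n\ge69$, functions of 296 variables do not suffice.

## 6 Conclusions

The existence conditions of Chen and Gao extend, with logarithms only, to one exponential term and any number of quartic terms. They also extend to almost all instances with two exponential terms and no quartic term. In every other case, for fixed $p$ and $r$, a condition needs special functions of order $n^2$ variables, and this order is attained.

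The lower bound concerns exact finite formulas and does not obstruct numerical maximization of the concave dual. We have not determined the best constant in front of $n^2$. Our construction uses indefinite matrices, and we leave open the case in which all $Q_i$ and $B_i$ must be positive definite.

## Appendix

We use the following consequence of [4, Section 3.2]. Let $M$ be a smooth irreducible complex quasi-projective variety, and let $\overline M$ be a smooth projective compactification with normal crossing boundary $D$. Global logarithmic 1-forms are closed, and taking cohomology classes gives an isomorphism

$$
H^0\big(\overline M,\Omega^1(\log D)\big)\ \oplus\ \overline{H^0(\overline M,\Omega^1)}\ \cong\ H^1(M,\mathbb C).\tag{6}
$$

Pullback by a morphism of such varieties preserves both summands. On a curve, the logarithmic forms are those with at most simple poles at the punctures.

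**Proof of Lemma 2.** We begin with a claim.

*Claim.* Let $\mathcal F\subset X\times\mathcal W$ be an analytic submanifold of codimension at most $k+p$. Then the map $E(\theta,\gamma,t)=\Phi(\theta,\gamma(t))$, for $(\theta,\gamma)\in\mathcal F$, has rank $p$ at points arbitrarily close to any point of $\mathcal F\times\{0\}$.

Suppose not. Then $E$ has constant rank less than $p$ near some $(\theta,\gamma,t_1)$ with $t_1$ small. It maps a neighbourhood of that point into a smooth hypersurface. The shift $\gamma\mapsto\gamma(t_1+\cdot)$ is a linear automorphism, and it carries a small piece of $\mathcal F$ to a submanifold of $X\times\mathcal W$ of the same codimension. On this submanifold, the first part of $\mathcal J_\nu$ takes values among the jets of curves in the hypersurface. These jets form a manifold of codimension $J+1$. But the corank is at most $\delta+k+p\le J$, a contradiction. This proves the claim.

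Taking $\mathcal F=\Omega\times S\times\mathcal W$ proves part 1.

For part 2, suppose that $Z$ is nonconstant. We work locally, reducing $\Omega$ and $S$ whenever needed. By part 1, we may assume that $\Phi$ is a submersion from $\Omega\times S$ into a small ball on which $Z$ is analytic.

Fibrewise algebraic functions form a ring that is closed under differentiation and under division by nowhere zero elements. This ring contains the entries of $d\Phi$. By the chain rule and Cramer's rule, it therefore contains $Z'\circ\Phi$ for every partial derivative $Z'$ of $Z$, of any order.

*Step 1: a constant 1-form.* Among $Z$ and its derivatives, choose a largest family $Z_1,\dots,Z_\rho$ whose differentials are independent at some point. Pass to a smaller ball on which a $\rho\times\rho$ minor of their Jacobian is nowhere zero. The module spanned by the $dZ_j$ over the analytic functions contains every $dZ'$. It is therefore stable under coefficientwise differentiation.

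Let $\eta=\sum_jg_j\,dZ_j$ be the element of this module with coefficients $(1,0,\dots,0)$ in the columns of the chosen minor. Its partial derivatives lie in the module and vanish in those columns, so they are zero. Hence, in the coordinates $\phi$ of $\mathbb R^p$,

$$
\eta=\sum_jg_j\,dZ_j=\nu\cdot d\phi\qquad\text{for a constant }\nu\ne0.\tag{7}
$$

Each $g_j$ is rational in derivatives of $Z$. So it is locally an analytic function of $\mathbf Z=(Z_1,\dots,Z_\rho)$, and $g_j\circ\Phi$ is fibrewise algebraic.

*Step 2: each $g_j$ is algebraic over $\mathbb R(\mathbf Z)$.* We use Siegel's counting argument [11]. Fix $\phi^0\in\Phi(\Omega\times S)$, and let

$$
\mathcal F=\{(\theta,\gamma)\in\Omega\times S\times\mathcal W:\ \Phi(\theta,\gamma_0)=\phi^0\}.
$$

This is a submanifold of $X\times\mathcal W$ of codimension at most $k+p$.

Polynomials of degree at most $q$ in $\rho+1$ variables have at least $q^{\rho+1}/(\rho+1)!$ coefficients. Requiring an analytic function of $\mathbf Z$ to vanish to order $\mu$ at a point imposes at most $\mu^\rho$ linear conditions. So there are nonzero polynomials $P_q$ of degree at most $q$ such that $P_q(\mathbf Z,g_j)$ vanishes at $\phi^0$ to order at least $\mu_q$, where $\mu_q/q\to\infty$.

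Along an arc in $\mathcal F$, the functions $\mathbf Z$ and $g_j$ become algebraic functions of $t$, analytic at $0$. Together with $t$, they generate the function field of a compact Riemann surface, on which $t$ is a local coordinate at the corresponding point. If their degrees on this surface sum to at most $K$, then $P_q(\mathbf Z,g_j)$ has at most $Kq$ poles, counted with multiplicity. It therefore vanishes on the whole arc once $\mu_q>Kq$.

By Baire's theorem, the arcs satisfying this bound for one fixed $K$ are dense in a nonempty open part of $\mathcal F$. Fix $q$ with $\mu_q>Kq$. By continuity, $P_q(\mathbf Z,g_j)$ vanishes along all arcs in that open part. By the claim it vanishes on an open subset of the ball, and hence identically.

*Step 3: separating the logarithms.* By Step 2, the irreducible affine variety with coordinate ring $\mathbb C[\mathbf Z,g_1,\dots,g_\rho]$ has dimension $\rho$. Let $M$ be its smooth locus. Pass to a smaller ball that $(\mathbf Z,g)$ maps into $M$. The form $\eta=\sum_jg_j\,dZ_j$ is regular on $M$. It is closed, because (7) gives $\partial g_i/\partial Z_j=\partial g_j/\partial Z_i$. Use (6) to write

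$$
[\eta]=[\eta_0]+[\overline\omega],
$$

with $\eta_0$ logarithmic and $\omega$ holomorphic on $\overline M$.

Take any $(\theta,\gamma)\in\Omega\times S\times\mathcal W$. Along this arc, the functions $t,\mathbf Z,g,a,u$ generate the function field of a smooth complex curve $\Gamma$. Remove finitely many points so that the $a_i$ are units, $u$ is regular, and $\pi=(\mathbf Z,g)$ is a morphism $\Gamma\to M$. By (7),

$$
\pi^*\eta=\sum_i\nu_i\frac{da_i}{a_i}-d(\nu\cdot u).
$$

The sum is logarithmic and the last term is exact. Uniqueness in (6), applied to $\Gamma$, gives $\pi^*\eta_0=\sum_i\nu_i\,da_i/a_i$. Therefore

$$
d(\nu\cdot u)=\pi^*(\eta_0-\eta).
$$

Pull the closed form $\eta_0-\eta$ back to the ball, and let $\psi$ be the real part of a primitive. The function $\psi$ does not depend on the arc, and $\nu\cdot u-\psi\circ\Phi$ is constant along every arc near $t=0$.

So on $\Omega\times S\times\mathcal W$, the second part of $\mathcal J_\nu$ is a smooth function of the first. Its corank there is at least $J$. By (A2), that corank is at most $\delta+k<J$. This contradiction proves part 2. ∎
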